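# Reset-induced global attractors of mass-spring chains approximate every diffeomorphism of a closed manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An underdamped mass on a spring converges to a unique periodic orbit if the spring is reloaded whenever it relaxes. We study the same reset law on linear chains of masses with underdamped, mass-proportional damping. Given any smooth diffeomorphism of a closed manifold, we construct a chain whose entire asymptotic dynamics reproduces it, as an iterate of the return map and up to an arbitrarily small $C^r$ error. The number of masses depends on the target. All modes but the first can be arbitrarily fast and carry an arbitrarily small share of the compliance, so the dynamics appears in small variations of the reset times. Such chains can have no nontrivial periodic orbit, infinitely many stable ones, or a robust chaotic attractor for all nonzero solutions. We also identify the sharp frequency weight under which smallness of the higher modes restores the planar behavior.

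## I. Introduction

Planar oscillators owe their simple behavior to the topology of the plane, and this remains true for many oscillators sustained by resets. Bisoffi, Forni, Da Lio and Zaccarian [1] considered an underdamped mass whose spring is reloaded each time it relaxes. They proved that there is a unique nontrivial hybrid periodic orbit, and that it is stable and attracts every nonzero solution. Nonlinear systems with one degree of freedom were treated in [2]. The reset law comes from compliant robotics, where switching laws tuned on the first mode excite multi-body systems whose other modes are much faster [3], [4]. Accordingly, [1] names linear mechanical systems of arbitrary dimension as the first extension to be studied.

This paper shows that, in arbitrary dimension, the reset law can approximate any smooth invertible dynamics on a closed manifold. It suffices to use a serial chain of masses and linear springs in a viscous medium. For every smooth diffeomorphism $f$ of such a manifold, we find a chain whose global attractor is a hybrid suspension of a diffeomorphism $C^r$-close to $f$. The first mode of the chain can be any prescribed underdamped oscillator, and the frequency separation can be arbitrarily large. Existence, uniqueness and stability of the periodic orbit can then each fail.

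The boundary with the planar behavior is sharp. Let $\omega_i$ be the natural frequencies, with $\omega_1=1$, and let $p_i$ be the share of the static compliance carried by mode $i$. If $\sum_{i\ge2}p_i\omega_i$ is below a constant that depends only on the damping ratio, the conclusions of [1] hold. For each $\alpha\in[0,1)$, every target $f$ can be approximated with $\sum_{i\ge2}p_i\omega_i^\alpha$ as small as desired.

The construction is global and robust. It accounts for every nonzero initial condition, and it persists under small changes of the masses, springs and dampers. It has two limitations. We give no bound on the number of masses, and the prescribed dynamics is carried by small variations of the times between resets.

The mechanism is as follows. Each reset launches a wave that returns to the actuated end as a train of weak, sharp echoes. The chain can be designed to give these echoes any shape. They shift the next reset, so that the reset times obey a programmable recurrence.

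Section II presents the model. Section III constructs the attractor and gives the condition for a single periodic orbit. Section IV contains the main theorem, and Section V its consequences. Section VI discusses related work. The lemmas are proved in the Appendix.

## II. System description

Consider masses $m_1,\dots,m_n>0$ joined in series by springs $k_1,\dots,k_{n-1}>0$. A spring $k_0>0$ ties the first mass to an anchor at position $\theta$. With $\mathbf 1=(1,\dots,1)$, the dynamics is

$$M\ddot q+2\zeta M\dot q+K(q-\theta\mathbf 1)=0, \tag{1}$$

where $M=\operatorname{diag}(m_i)$ and $q^\top Kq=k_0q_1^2+\sum_{i=1}^{n-1}k_i(q_{i+1}-q_i)^2$. Let $\omega_1<\dots<\omega_n$ be the undamped natural frequencies.

**Assumption 1.** Time is scaled so that $\omega_1=1$, and $0<\zeta<1$.

As in [1], the input takes the values $\pm\hat\theta/2$, with $\hat\theta>0$, and changes sign when $q_1$ reaches $\theta$. In the coordinates $z=-(q-\theta\mathbf 1,\dot q)/(2\theta)$ and the formalism of [5], the closed loop is

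$$\begin{aligned}\dot z&=Az, & z&\in\mathcal C=\{z_1\ge0\},\\ z^+&=b-z, & z&\in\mathcal D=\{z_1\le0\},\end{aligned} \tag{2}$$

where

$$A=\begin{bmatrix}0&I\\-M^{-1}K&-2\zeta I\end{bmatrix},\qquad b=\begin{bmatrix}\mathbf 1\\0\end{bmatrix}.$$

*Remark 1.* For $n=1$, this is the switching law of [1], with the central symmetry factored out and every initial state allowed. System (2) satisfies the hybrid basic conditions [5, Assumption 6.5]. A solution that grazes $z_1=0$ may either jump or keep flowing, and our results cover both choices.

Let $\psi_i$ be the $M$-orthonormal mode shapes. Their first entries $\psi_{i,1}$ are nonzero because $K$ is tridiagonal and irreducible. Since $K\mathbf 1=k_0e_1$, the response of $z_1$ to a single reset is

$$\rho(t):=e_1^\top e^{At}b=\sum_{i=1}^np_iR_{\omega_i}(t),\qquad p_i=\frac{k_0\psi_{i,1}^2}{\omega_i^2}, \tag{3}$$

where

$$R_\omega(t)=e^{-\zeta t}\Big(\cos\nu t+\frac\zeta\nu\sin\nu t\Big),\qquad \nu=\sqrt{\omega^2-\zeta^2}.$$

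The weights $p_i$ are positive and sum to $\rho(0)=1$. We describe the higher modes by

$$Q:=\rho-p_1R_1,\qquad \mu_\alpha:=\sum_{i\ge2}p_i\omega_i^\alpha. \tag{4}$$

The next lemma is a form of the classical inverse theorem for Stieltjes strings [6].

**Lemma 1.** Any frequencies $1=\omega_1<\dots<\omega_n$ and any positive weights $p_i$ with sum one are those of some chain.

## III. Hybrid periodic orbits

**Definition 1.** An *entire solution* of (2) is a bounded solution defined for all positive and negative times, with jump times $t_j$ indexed by all $j\in\mathbb Z$. Its $j$-th *flight* is $[t_j,t_{j+1}]$, of length $\tau_j$. We write $\mathcal A$ for the union of the images of all entire solutions, and $\Sigma$ for the set of their states just after jumps.

**Lemma 2.** Under Assumption 1, $\mathcal A$ is nonempty, compact and asymptotically stable, with basin of attraction $\mathbb R^{2n}\setminus\{0\}$. It contains every nontrivial hybrid periodic orbit. The same holds after any sufficiently small change of $A$.

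Each flight takes $z_1$ from $1$ to $0$ at bounded speed, so $\inf_j\tau_j>0$. Since $A$ is Hurwitz, an entire solution is determined by its jump times:

$$z(t)=\sum_{l\ge0}(-1)^le^{A(t-t_{j-l})}b\quad\text{on flight } j. \tag{5}$$

We often use the following bound, obtained by pairing consecutive terms. If $F$ is smooth and decays exponentially, and $0\le a_0<a_1<\cdots$ is a finite or uniformly separated sequence, then

$$\Big|\sum_l(-1)^lF(a_l)\Big|\le\int_0^\infty|\dot F|. \tag{6}$$

For any jump times with $\inf_j\tau_j>0$, define on flight $j$

$$\xi(t)=\sum_{l\ge0}(-1)^lR_1(t-t_{j-l}),\qquad \tilde z(t)=\sum_{l\ge0}(-1)^lQ(t-t_{j-l}).$$

Let $-u_{j+1}$ be the value of $\xi$ at the end of flight $j$. Along an entire solution,

$$z_1=p_1\xi+\tilde z,\qquad |\tilde z|\le\int_0^\infty|\dot Q|,\qquad p_1u_{j+1}=\tilde z(t_{j+1}^-). \tag{7}$$

Thus $\xi$ is the planar oscillator of [1], reset with threshold errors $u_j$.

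Call the jump times *$\bar u$-admissible* if $\xi\ge-\bar u$ on every flight and $|u_j|\le\bar u$ for all $j$. By (7), this holds for every entire solution when $\int_0^\infty|\dot Q|\le p_1\bar u$. Let $\tau^\star$ be the flight time of the planar periodic orbit [1, Theorem 1]. The constant sequence $\tau_j=\tau^\star$ is admissible, with $u_j=0$.

**Lemma 3.** There are $\bar u,c_0>0$, depending only on $\zeta$, with the following properties.

(i) Any two $\bar u$-admissible sequences satisfy $\sup|\tau_j-\tau_j'|\le c_0\sup|u_j-u_j'|$. In particular, $\sup|\tau_j-\tau^\star|\le c_0\sup|u_j|$.

(ii) Let $\Delta\ge0$. Suppose that a $\bar u$-admissible sequence satisfies, for each $j$, either $|\tau_j-\tau^\star|\le\Delta$ or $(\tau_j-\tau^\star)u_{j+1}\le0$. Then $\sup|u_j|\le c_0\Delta$.

Item (ii) is what makes the construction of Section IV global. Item (i) gives a small-gain condition, against which the main theorem should be compared.

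**Theorem 1.** For each $\zeta\in(0,1)$ there is $\mu^\star>0$, independent of $n$, such that $\mathcal A$ is a single hybrid periodic orbit whenever Assumption 1 holds and $\mu_1\le\mu^\star$.

*Proof.* We have $1-p_1\le\mu_1$ and $|\dot Q(t)|\le\mu_1(1-\zeta^2)^{-1/2}e^{-\zeta t}$. For small $\mu_1$, every entire solution is therefore $\bar u$-admissible, with $\tau_j\ge\tau^\star/2$. By (7),

$$p_1u_{j+1}=\sum_{l\ge0}(-1)^lQ(\tau_j+\dots+\tau_{j-l}).$$

Hence two entire solutions satisfy $\sup|u_j-u_j'|\le C\mu_1\sup|\tau_j-\tau_j'|$, where $C$ depends only on $\zeta$. If $c_0C\mu_1<1$, Lemma 3(i) shows that their flight sequences coincide. The unique flight sequence equals its own shift, so it is constant. The claim follows from (5). ∎

## IV. Global attractors with prescribed dynamics

We call a flight *transversal* if $z_1>0$ before its end and $\dot z_1<0$ at its end. If all flights in $\mathcal A$ are transversal, the map $P$ from one post-jump state to the next is well defined and smooth near $\Sigma$.

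**Theorem 2.** Let $f$ be a $C^\infty$ diffeomorphism of a closed manifold $X$. Fix $\zeta\in(0,1)$, $\alpha\in[0,1)$, an integer $r\ge1$ and $\varepsilon>0$. There exist a chain satisfying Assumption 1 with

$$\omega_2>1/\varepsilon,\qquad \mu_\alpha<\varepsilon, \tag{8}$$

an integer $N$, a $C^r$ embedding $\iota:X\to\mathbb R^{2n}$, and a $C^r$ diffeomorphism $g$ within $\varepsilon$ of $f$ in $C^r$, such that:

(i) all flights in $\mathcal A$ are transversal, with lengths within $\varepsilon$ of $\tau^\star$;

(ii) $\Sigma$ is the disjoint union of the sets $P^i(\iota(X))$, $0\le i<N$, and

$$P^N\circ\iota=\iota\circ g;$$

(iii) items (i) and (ii) persist, for other such $g$ and $\iota$, under all sufficiently small changes of the masses, the springs and the damping matrix.

If $(f_\lambda)_{\lambda\in[0,1]}$ is a smooth family, the chains can be chosen with common $n$ and $N$, and with $g_\lambda$ within $\varepsilon$ of $f_\lambda$ in $C^r$ jointly in $(\lambda,x)$.

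By Lemma 2, every nonzero solution converges to the attractor described in (ii). Theorems 1 and 2 show that $\alpha=1$ is the smallest exponent for which smallness of $\mu_\alpha$ guarantees the planar behavior in all dimensions.

The proof passes through a scalar recurrence for the rescaled flight times. Set $\beta=e^{-\zeta\tau^\star/4}$.

**Definition 2.** A *timing rule* on $[0,S]$ consists of a bounded function $\phi_1\in C^\infty(\mathbb R)$ and functions $\phi_2,\dots,\phi_L\in C_c^\infty(\mathbb R)$ such that

$$\phi_1\ge B+1\ \text{ on }(-\infty,0],\qquad \phi_1\le-B-1\ \text{ on }[S,\infty),$$

where $B=\sum_{l\ge2}\sup|\phi_l|$. We put $\phi_l=0$ for $l>L$.

A *$\sigma$-perturbation* is a sequence $\gamma_l\in C^\infty([0,lS])$, $l\ge1$, with $\|\gamma_l\|_{C^{r+1}}\le\sigma\beta^l$. A *run* of $\phi+\gamma$ is a sequence $(s_j)_{j\in\mathbb Z}$ in $[0,S]$ such that each function

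$$\Psi_j(s):=\sum_{l\ge1}(\phi_l+\gamma_l)(s+s_{j-1}+\dots+s_{j-l+1}) \tag{9}$$

is nonnegative on $[0,s_j]$ and vanishes at $s_j$.

The first key lemma implements any timing rule by a chain.

**Lemma 4.** Given a timing rule $\phi$ and $\sigma>0$, there are a chain satisfying Assumption 1 and (8), a number $\delta\in(0,\varepsilon/S)$, and a $\sigma$-perturbation $\gamma$ with the following property. The flight sequences of the entire solutions are exactly

$$\tau_j=\tau^\star+\delta s_j,\qquad (s_j)\text{ a run of }\phi+\gamma.$$

Flight $j$ is transversal if $\Psi_j>0$ on $[0,s_j)$ and $\Psi_j'(s_j)<0$. This property persists, with another $\sigma$-perturbation, after any sufficiently small change of $A$.

The second designs a rule all of whose runs compute $f$.

**Lemma 5.** Given $f$, $r$ and $\varepsilon$, there are a timing rule $\phi$, disjoint intervals $I_1,\dots,I_N$, and constants $\sigma>0$ and $\Lambda\ge2$ with $\beta^N\Lambda^{r+1}<1$, such that the following holds for every $\sigma$-perturbation $\gamma$.

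There are a $C^r$ diffeomorphism $g$ within $\varepsilon$ of $f$ in $C^r$ and a $C^r$ embedding $\mathbf s:X\to I_1\times\dots\times I_N$ such that the runs of $\phi+\gamma$ are exactly the shifts of the sequences

$$s_{mN+i}=\mathbf s_i(g^mx),\qquad m\in\mathbb Z,\quad 1\le i\le N, \tag{10}$$

with $x\in X$. Along every run, $\Psi_j>0$ on $[0,s_j)$ and $\Psi_j'(s_j)<0$. Moreover, $\|\mathbf s\circ g^{-k}\|_{C^r}=O(\Lambda^k)$ for $k\ge0$.

*Proof of Theorem 2.* Apply Lemma 4 to the rule and the constant $\sigma$ of Lemma 5. This gives (i).

For $x\in X$, take the flight times given by (10), and let $\iota(x)$ be the state at the start of flight $1$. By (5),

$$\iota(x)=b+\sum_{l\ge1}(-1)^le^{A(\tau_0+\tau_{-1}+\dots+\tau_{1-l})}b.$$

Since $\|e^{At}\|=O(e^{-\zeta t/2})$ and $\tau_j\ge\tau^\star$, the $l$-th term has $C^r$ norm $O(\beta^l(l\Lambda^{l/N})^r)$. These norms are summable, so $\iota$ is $C^r$.

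By transversality, the next $N$ flight times are smooth functions of the state near $\Sigma$. Their composition with $\iota$ is the embedding $(\tau^\star+\delta\mathbf s_i)_{i\le N}$. Hence $\iota$ is an embedding.

Formula (10) gives $P^N\circ\iota=\iota\circ g$ and shows that the sets $P^i(\iota(X))$, $0\le i<N$, cover $\Sigma$. They are disjoint because the flight starting from $P^i(\iota(X))$ has length in $\tau^\star+\delta I_{i+1}$. This proves (ii).

The same argument applies to nearby matrices $A$, which proves (iii). Families are treated in Appendix F. ∎

*Remark 2.* Item (i) is consistent with the robustness discussed in [1], since the reset rhythm stays close to the planar one. Theorem 2 shows that this closeness carries no information on periodicity. Note also that $\sum_ip_i\omega_i^2=k_0/m_1$, so $\mu_1\le k_0/(m_1\omega_2)$. By Theorem 1, frequency separation does suffice if $k_0/m_1$ stays bounded. Complex behavior at large separation requires a light mass at the actuated end.

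## V. Examples

Three choices of $f$ show how the three conclusions of [1] can fail.

**Corollary 1.** Fix $\zeta\in(0,1)$, $\alpha\in[0,1)$ and $\varepsilon>0$. Each of the following occurs for some chain satisfying Assumption 1 and (8).

(a) There is no nontrivial hybrid periodic orbit.

(b) There are infinitely many asymptotically stable hybrid periodic orbits.

(c) All nonzero solutions converge to an attractor on which $P$ is topologically transitive with positive entropy, and no nontrivial periodic orbit is stable. This persists under small changes of the masses, the springs and the damping matrix.

*Proof.* We may decrease $\varepsilon$ as needed.

(a) Let $f_\lambda(x)=x+\lambda$ on $\mathbb R/\mathbb Z$. The rotation number of a suitable lift of $g_\lambda$ is continuous in $\lambda$ [7, Chap. 11] and within $\varepsilon$ of $\lambda$. It is therefore irrational for some $\lambda$. That $g_\lambda$ has no periodic point, and Lemma 2 gives the claim.

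(b) Suppose that a $C^3$ family of surface diffeomorphisms generically unfolds a quadratic homoclinic tangency of a dissipative saddle. Then some member has infinitely many sinks [8], [9]. The hypothesis is open among $C^3$ families. Take a smooth family $f_\lambda$ of this kind on the sphere, and $r=3$. Then some $g_\lambda$ has infinitely many sinks.

Each sink gives a periodic orbit of $P$ that is asymptotically stable within $\Sigma$. The compact set $\Sigma$ is itself asymptotically stable, and $P$ is continuous near it. Since an attractor within an attractor is an attractor, the orbit is asymptotically stable for $P$. By transversality, so is the corresponding orbit of (2).

(c) Take $r=1$ and the automorphism $f=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$ of the two-torus. Every $g$ sufficiently $C^1$-close to $f$ is Anosov and topologically conjugate to $f$ [7, Chap. 18]. It is thus transitive, has positive entropy, and has only saddle periodic points. Apply Lemma 2 and Theorem 2(ii), (iii). ∎

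## VI. Conclusions and future research

System (2) is a linear plant in feedback with one hysteretic relay. For such loops, sufficient conditions for a globally stable cycle are given in [10], [11], and Theorem 1 belongs to that line of work. Particular relay systems with chaotic or otherwise complicated oscillations are also known [12], [13]. We know of no earlier result that prescribes the whole attractor of such a loop, or that does so with a passive mechanical plant dominated by a single mode.

Realization theorems for other classes of systems include [14] for parabolic equations and [15] for potential wells; see the survey [16]. The nonlinearity is a design variable in [14] and [15], and the mechanical processor of [17] uses many nonlinear springs. Here the only nonlinearity is the fixed two-valued reset of [1].

Several ingredients of the proof have precedents. Encoding real values in event times goes back to work on spiking networks [18]. Unfolding a network in time through one delayed element appears in [19]. Prescribing a long return map is the theme of [20]. The final fixed point argument follows the method of special solutions for delay equations [21].

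Two questions remain. The first is the least number of masses needed for each behavior in Corollary 1. The second is whether, once (8) is dropped, the same method can design globally attracting gaits with large prescribed variations of the flight times.

## Appendix

### A. Proof of Lemma 1

By the inverse spectral theorem for Jacobi matrices, there is a symmetric tridiagonal matrix $\mathsf J$ with negative off-diagonal entries, eigenvalues $\omega_i^2$, and unit eigenvectors whose squared first entries are proportional to $p_i\omega_i^2$. It is an irreducible Stieltjes matrix, so $u=\mathsf J^{-1}e_1$ has positive entries.

Set $M=\operatorname{diag}(u_i^2)$ and $K=M^{1/2}\mathsf JM^{1/2}$. Then $K$ is tridiagonal with negative off-diagonal entries, and $K\mathbf 1=u_1e_1$. It is therefore the stiffness matrix of a chain with $k_0=u_1$. The weights (3) of this chain are proportional to the given ones. Both sets sum to one, so they coincide. ∎

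### B. Proof of Lemma 2

We use three open properties: $A$ is Hurwitz, $A$ has no real eigenvalue, and $z_1$ is an observable output.

Along a nonzero solution of $\dot z=Az$, the output $z_1$ is a nonzero exponential polynomial. Its dominant part is $t^ke^{at}$ times a nonzero trigonometric polynomial of mean zero, so $z_1$ takes negative values at positive times. By homogeneity and compactness of the unit sphere, this happens within a uniform time $\tau_{\max}$. Since $z_1\ge1$ after a jump, every nonzero solution stays nonzero and jumps at least once every $\tau_{\max}$ time units.

The state is $\pm e^{At}z(0)$ plus a finite alternating sum as in (5). By (6),

$$|z(t)|\le|e^{At}z(0)|+\int_0^\infty|Ae^{As}b|\,ds.$$

Solutions are therefore complete and ultimately bounded, uniformly on compact sets of initial states. Within the ultimate bound, which also holds for entire solutions, flight lengths lie in a fixed interval $[\tau_{\min},\tau_{\max}]$ with $\tau_{\min}>0$.

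The relations between consecutive post-jump states and flight lengths are closed conditions. A diagonal argument thus shows that $\mathcal A$ and $\Sigma$ are compact. It also shows that states reached from a compact subset of $\mathbb R^{2n}\setminus\{0\}$, at times tending to infinity, accumulate only on $\mathcal A$. Hence $\mathcal A$ is nonempty and attracts such subsets uniformly. Moreover $0\notin\mathcal A$.

Any maximal continuation of the past of an entire solution is entire, so $\mathcal A$ is strongly forward invariant. Under the hybrid basic conditions, a compact, strongly forward invariant set that attracts a neighborhood uniformly is asymptotically stable [5, Proposition 7.5]. The origin is outside the basin because it admits a constant solution. Finally, a nonzero periodic solution extends periodically to an entire one. ∎

### C. Proof of Lemma 3

On flight $j$ we have $\ddot\xi+2\zeta\dot\xi+\xi=0$. Let $v_j$ be the initial velocity. Then $(\xi,\dot\xi)$ moves from $(1+u_j,v_j)$ to $(-u_{j+1},-v_{j+1})$. By (6), $|v_j|\le V:=\int_0^\infty|\ddot R_1|$.

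*Item (i).* The solution starting from $(1,v)$ has a first zero $T(v)$. This zero is simple, and the solution then stays negative for a time $\pi/\sqrt{1-\zeta^2}$. By compactness of $[-V,V]$, an admissible flight can end only near $T(v_j)$ when $\bar u$ is small. The implicit function theorem gives $\tau_j$ and $v_{j+1}$ as smooth functions of $(u_j,u_{j+1},v_j)$, with $v_{j+1}\ge v_{\min}>0$. Thus all $v_j$ lie in $[v_{\min},V]$.

For $u_j=u_{j+1}=0$, write the velocity map as $v\mapsto v^+$. The Wronskian of $\dot\xi$ and $\partial\xi/\partial v$ equals $v$ at time $0$ and $v^+dv^+/dv$ at time $T(v)$. Liouville's formula gives

$$\frac{d(v^+)^2}{d(v^2)}=e^{-2\zeta T(v)}<1.$$

For small $\bar u$, the map $v_j^2\mapsto v_{j+1}^2$ is therefore a uniform contraction, and it is Lipschitz in $(u_j,u_{j+1})$. Taking suprema over $j$ gives $\sup|v_j-v_j'|\le C\sup|u_j-u_j'|$. The bound on the flight times follows.

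*Item (ii).* Use the coordinates $(\xi,\dot\xi+2\zeta\xi)$. The squared Euclidean norm has derivative $-4\zeta\xi^2$ along the flow. Hence the flow matrix $\Phi$ over time $\tau^\star$ satisfies $\|\Phi\|<1$.

Let $d_j$ be the deviation of the $j$-th post-jump state from that of the planar orbit, and let $D=\sup|d_j|$. The first entry of $d_j$ is $u_j$. By the proof of (i), $D=O(\bar u)$ and $|\tau_j-\tau^\star|\le c_0D$. At the end of the planar flight, the vector field equals $-v^\star e_1$, where $v^\star>0$ is the final speed. Taylor's formula gives

$$d_{j+1}-v^\star(\tau_j-\tau^\star)e_1=-\Phi d_j+O(D^2).$$

If $(\tau_j-\tau^\star)u_{j+1}\le0$, the left side has norm at least $|d_{j+1}|$. Otherwise its norm is at least $|d_{j+1}|-v^\star\Delta$. Thus

$$D\le(\|\Phi\|+O(\bar u))D+v^\star\Delta,$$

which proves (ii) for small $\bar u$. ∎

### D. Proof of Lemma 4

*Step 1: constants.* On $[0,\tau^\star]$, the planar flight is bounded below by a positive multiple of $\tau^\star-t$. Comparing the series for $\xi$ with the planar one term by term, and enlarging $c_0$, we get

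$$\xi(t_j+t)\ge(\tau^\star-t)/c_0-c_0S\delta,\qquad 0\le t\le\tau^\star, \tag{11}$$

whenever all flight lengths lie in $[\tau^\star,\tau^\star+S\delta]$.

Fix $H>2c_0S$, also large enough for Step 4. Put $H_1=LH\max_l\sup|\phi_l|+1$, and fix

$$W>S+c_0(2H_1+c_0S).$$

Multiply $\phi_1$ by a smooth compactly supported cutoff with values in $[0,1]$ that equals one on $[-W,W]$. Define the target echoes

$$E(t)=H\delta\sum_{l=1}^L(-1)^{l-1}\phi_l\Big(\frac{t-l\tau^\star}\delta\Big).$$

From now on $\delta\to0$, with all other constants fixed.

*Step 2: the chain.* We construct a chain with $\omega_2\ge\delta^{-1/2}$, $\mu_\alpha=O(\delta^{1-\alpha})$, $1-p_1=O(\delta)$, and

$$\int_0^\infty|\dot Q|=O(\delta^{1/2}),\qquad |(Q-E)^{(k)}(t)|\le C\delta^{3/2-k}e^{-\zeta t/2}, \tag{12}$$

the latter for $t\ge\tau^\star/2$ and $0\le k\le r+1$.

The function $e^{\zeta t}E(t)$ has compact support in $(0,\infty)$, and its $k$-th derivative has $L^1$ norm $O(\delta^{2-k})$. Write it as $\int_0^\infty\hat E(\nu)\cos\nu t\,d\nu$. Integration by parts gives a constant $c$, independent of $\delta$, such that

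$$|\hat E(\nu)|<w_0(\nu):=c\,\delta^2(1+\delta^2\nu^2)^{-r-2}.$$

The density $w=w_0+\hat E$ is positive, and $\int_0^\infty w\,\nu^kd\nu=O(\delta^{1-k})$ for real $k\in[0,r+1]$. For $t\ge0$, the residue theorem gives

$$\int_0^\infty w_0\cos\nu t\,d\nu=\delta\,\Pi(t/\delta)e^{-t/\delta},$$

where $\Pi$ is a fixed polynomial.

Set $Q_c(t)=\int_{\delta^{-1/2}}^\infty w(\nu)R_{\sqrt{\nu^2+\zeta^2}}(t)\,d\nu$. Then

$$e^{\zeta t}(Q_c-E)=\delta\,\Pi(t/\delta)e^{-t/\delta}-\int_0^{\delta^{-1/2}}\!\!w\cos\nu t\,d\nu+\zeta\int_{\delta^{-1/2}}^\infty\frac w\nu\sin\nu t\,d\nu.$$

The $k$-th derivatives of both integrals are $O(\delta^{3/2-k})$, uniformly in $t$. For $t\ge\tau^\star/2$, the first term and its derivatives are smaller than any power of $\delta$. That term and $E$ both have total variation $O(\delta)$. Hence $Q_c$ satisfies (12).

Consider the norm $\max_{k\le r+1}\sup_{t\ge0}e^{\zeta t/2}|F^{(k)}(t)|$. In this norm, $R_{\sqrt{\nu^2+\zeta^2}}$ is continuous in $\nu$ and of size $O(\nu^{r+1})$. We can therefore replace $Q_c$ by a finite Riemann sum $Q=\sum_{i\ge2}p_iR_{\omega_i}$, with $p_i>0$ and error below $\delta^{3/2}$. We also require that $\sum_{i\ge2}p_i$ and $\sum_{i\ge2}p_i\omega_i^\alpha$ be within $\delta$ of the corresponding integrals. Put $p_1=1-\sum_{i\ge2}p_i$ and apply Lemma 1. For small $\delta$, (8) holds and $p_1\ge1/2$.

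*Step 3: confinement of all entire solutions.* By (7) and (12), every entire solution is $\bar u$-admissible. Lemma 3(i) gives $\sup|\tau_j-\tau^\star|=O(\delta^{1/2})$.

For any sequence with this property and any $t\in[t_j+\tau^\star/2,t_{j+1}]$, at most $L$ of the numbers $t-t_{j-l}$ lie in the support of $E$. By (12),

$$|\tilde z(t)|\le H_1\delta. \tag{13}$$

Thus $|u_j|\le2H_1\delta$. Writing $\tau_j=\tau^\star+\delta s_j$ and using Lemma 3(i) again, we obtain $|s_j|\le W$.

For any sequence with $|s_j|\le W$ and any $|s|\le W$, the definition of $E$ and (12) give

$$\tilde z(t_j+\tau^\star+\delta s)=H\delta\sum_{l=1}^L\phi_l(s+s_{j-1}+\dots+s_{j-l+1})+O(\delta^{3/2}). \tag{14}$$

Here $\tilde z$ is given by its series for flight $j$. By Definition 2, the right side is at least $H\delta/2$ for $s\le0$, and at most $-H\delta/2$ for $s\ge S$.

By (7), $s_j\notin[0,S]$ therefore implies $s_ju_{j+1}\le0$ and $|u_{j+1}|\ge H\delta/2$. The first inequality lets us apply Lemma 3(ii) with $\Delta=S\delta$, which gives $\sup|u_j|\le c_0S\delta<H\delta/2$. Hence $s_j\in[0,S]$ for all $j$.

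*Step 4: the perturbation.* For $s\in[0,lS]$, define

$$\gamma_l(s)=\frac{(-1)^{l-1}}{H\delta}\Big[p_1R_1(l\tau^\star+\delta s)-p_1R_1(l\tau^\star)+(Q-E)(l\tau^\star+\delta s)\Big].$$

The decay of $R_1$ and (12) give

$$\|\gamma_l\|_{C^{r+1}}\le\big(C_1/H+O(\delta^{1/2})\big)\beta^l,$$

where $C_1$ depends only on $\zeta$, $r$ and $S$. With $H>2C_1/\sigma$ in Step 1, $\gamma$ is a $\sigma$-perturbation for small $\delta$.

The planar orbit satisfies $\sum_{l\ge1}(-1)^{l-1}R_1(l\tau^\star)=0$. So, for any sequence $(s_j)$ in $[0,S]$, the series (5) satisfies

$$z_1(t_j+\tau^\star+\delta s)=H\delta\,\Psi_j(s),\qquad s\in[0,S]. \tag{15}$$

In particular, every entire solution gives a run.

*Step 5: the converse.* Given a run, define $z$ by (5). In view of (15), it remains to show that $z_1(t_j+t)>0$ for $0\le t\le\tau^\star$.

- For $t\le\tau^\star/2$, use (11) and $|\tilde z|=O(\delta^{1/2})$.
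- For $\tau^\star/2\le t\le\tau^\star-W\delta$, (11) and the choice of $W$ give $p_1\xi>H_1\delta$. Then use (13).
- For $\tau^\star-W\delta\le t\le\tau^\star$, (11) and (14) give $z_1\ge(H/2-c_0S)\delta>0$.

The statement on transversality now follows from (15).

Steps 3–5 use only the stability of $A$ and the bounds (12) on $Q=\rho-p_1R_1$, for a fixed number $p_1\in[1/2,1]$. Near the constructed matrix, $\rho$ depends continuously on $A$ in the norm of Step 2. The bounds therefore persist for nearby matrices with doubled constants, which is enough when $\delta$ is small. ∎

### E. Proof of Lemma 5

All vector norms in this proof are maximum norms, and $C^k$ norms are taken componentwise.

*Step 1: a program for $f$.* Embed $X$ in $(-\frac12,\frac12)^d$. Choose bounded open neighborhoods $U_1,U_2$ of $X$ with $\overline{U_1}\subset U_2$, and a smooth retraction $\pi$ onto $X$ defined near $\overline{U_2}$. Choose smooth maps

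- $\tilde f:\mathbb R^d\to[-\frac12,\frac12]^d$, equal to $f\circ\pi$ on $U_2$;
- $\chi:\mathbb R^d\to[0,\frac12]$, equal to $0$ on $U_1$ and to $\frac12$ outside $U_2$.

Fix $x_*\in X$. Let $F:\mathbb R^{d+1}\to[-\frac12,\frac12]^{d+1}$ be smooth, with

$$F(x,c)=\begin{cases}(\tilde f(x),\chi(x)),&c\le\frac14,\\ (x_*,0),&c\ge\frac12.\end{cases}$$

The last entry of $F$ flags an input far from $X$, and a large value of $c$ restarts the computation.

Let $\eta\le1/32$ be so small that the closed $2\eta$-neighborhood of $X$ lies in $U_1$. Step 4 restricts $\eta$ further. By Fourier approximation, there is a sum

$$\tilde F(x,c)=\sum_{k=1}^JV_k\,h_k(\ell_k(x,c))$$

within $\eta$ of $F$ in $C^{r+1}([-3,3]^{d+1})$. Here the $V_k$ are vectors, the $\ell_k$ are linear forms and the $h_k$ are sinusoids. Rescale each $\ell_k$, compensating in the frequency of $h_k$. Then rescale the amplitude of $h_k$, compensating in $V_k$. In this way we arrange that $\ell_k$ and $h_k\circ\ell_k$ have $C^{r+1}$ norm at most $\eta$ on the cube, and that $|h_k'|\le\frac12$. Adding zero terms makes $J$ as large as needed.

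Put $N=2J+d+2$. A *cycle* is a list $y=(y_1,\dots,y_N)$, and its last $d+1$ entries are its *output*. Write $c=y_1$, and let $(x,a)$ be the output of the preceding cycle. Choose a smooth function $w$ with

$$w(c)=-c/\eta\ \text{ on }[-3,\tfrac\eta8],\qquad w\ge-\tfrac14\ \text{ on }[\tfrac\eta8,\tfrac14],\qquad w\ge4\ \text{ on }[\tfrac14,\tfrac12].$$

For $1\le k\le J$ and $1\le i\le d+1$, define

$$\begin{aligned}\Gamma_1&=w(c)+a,\\ \Gamma_{2k}&=\ell_k(x,c)-y_{2k},\\ \Gamma_{2k+1}&=y_{2k}-(\mathrm{id}+h_k)^{-1}(y_{2k}+y_{2k+1}),\\ \Gamma_{2J+1+i}&=\Big(\sum_kV_ky_{2k+1}\Big)_i-y_{2J+1+i}.\end{aligned}$$

For $i\ge2$ we have $\partial\Gamma_i/\partial y_i\le-\frac23$. On the linear branch of $w$, the equations $\Gamma_i+\Delta_i=0$ are solved successively by

$$\begin{aligned}c&=\eta(a+\Delta_1),\\ y_{2k}&=\ell_k(x,c)+\Delta_{2k},\\ y_{2k+1}&=h_k(y_{2k}+\Delta_{2k+1})+\Delta_{2k+1},\\ y_{2J+1+i}&=\Big(\sum_kV_ky_{2k+1}\Big)_i+\Delta_{2J+1+i}.\end{aligned} \tag{16}$$

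These formulas define a smooth function $Y(y^-,\Delta)$ of the preceding cycle $y^-$ and of $\Delta\in\mathbb R^N$.

Now concatenate the cycles into one scalar sequence. Each $\Gamma_i$ involves only $y_i$ and the $N-2$ entries before it. Let $\varsigma_l$ be the sum of the $l$ entries ending with $y_i$. Each entry is a difference of two such sums, and the nonlinear terms above depend only on $\varsigma_1$ or on $\varsigma_2$. Hence, for entries in $[-3,3]$,

$$\Gamma_i=\sum_{l=1}^{N-1}\Gamma_{i,l}(\varsigma_l), \tag{17}$$

with smooth functions $\Gamma_{i,l}$ supported in $[-4N,4N]$.

*Step 2: the timing rule.* Let $S=2^{N+2}$, and define the *cells*

$$I_i=\{2^i+y/(10N):|y|\le3\},\qquad 1\le i\le N+1.$$

We use $y$ as the coordinate on each cell. Let $D_i=2(N+1-i)$. Choose a smooth function $\kappa\ge-1$ on $[-3,3]$ with $\kappa\ge0$ on $[-3,-1]$, $\kappa=0$ on $[-1,1]$, $\kappa(2)=-1$, and $\kappa=3N$ near $\pm3$.

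The *control part* of the rule consists of two smooth functions.

- The bounded function $\phi_1^{c}$ equals $D_i+\kappa(y)$ on $I_i$, for $i\le N$. It is at least $2N+2$ at all other points to the left of $I_{N+1}$, and at most $-2N-2$ to the right of $I_{N+1}$.
- The function $\phi_2^{c}$ has compact support and values in $[-2N,0]$, and is constant within distance $\frac14$ of each integer. It equals $-D_i$ at $2^{i-1}+2^i$ for $2\le i\le N$. It equals $-D_1$ at $2^N+2$ and at $2^{N+1}+2$. It vanishes at all other integers.

For $l\le N-1$, let $n_{i,l}$ be the sum of $2^k$ over the $l$ indices $k=i,i-1,\dots$, taken cyclically in $\{1,\dots,N\}$. For fixed $l$, these integers are distinct. The *data part* is

$$\phi_l^{d}(s)=\frac1\Omega\sum_{i=1}^N\Gamma_{i,l}\big(10N(s-n_{i,l})\big),$$

where $\Omega$ is so large that $\sum_l\sup|\phi_l^d|\le\frac14$. Its summands have disjoint supports. The sum $\phi=\phi^c+\phi^d$ is a timing rule, because $B\le2N+\frac14$.

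For small $\sigma$, each $\Psi_j$ differs by at most $\frac12$ from its control part $\phi_1^c(s)+\phi_2^c(s+s_{j-1})$. Outside the cells, the control part has modulus at least $2$. Every term of a run therefore lies in a cell.

Suppose that $s_{j-1}\in I_k$. Let $k^+=k+1$ if $k<N$, and $k^+=1$ otherwise. On $I_{k^+}$ the control part equals $\kappa(y)$, so $\Psi_j<0$ at $y=2$. On a cell $I_i$ with $i<k^+$, the control part equals $2+\kappa$ if $i=k-1$, and $D_i+\kappa$ otherwise. Both are at least $1$. Thus $\Psi_j>0$ to the left of $I_{k^+}$, and $s_j\in I_{k^+}$.

Since a run is bi-infinite, it visits $I_1,\dots,I_N$ cyclically. Its cell coordinates form a sequence of cycles $y^m\in[-3,3]^N$. For any such cyclic sequence, (17) gives, on the current cell $I_i$,

$$\Omega\Psi_j=\Omega\kappa+\Gamma_i+\Delta_i,\qquad \Delta_i=\Omega\sum_{l\ge1}\gamma_l(s+s_{j-1}+\dots+s_{j-l+1}). \tag{18}$$

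Both $\Delta_i$ and its derivative in $s$ are $O(\sigma)$. Here and below, $O(\sigma)$ has constants that depend on the rule, but not on $\gamma$ or on the sequence.

*Step 3: every run executes the program.* Consider a cycle of a run, and let $(x,a)$ be the preceding output. On $[\frac14,\frac12]$ we have $w+a\ge1$, so (18) excludes $c\in[\frac14,\frac12]$. If $c<\frac14$, then $\kappa(c)\ge0$ and $w(c)\ge-\frac14$, so $a\le\frac14+O(\sigma)\le\frac13$.

For $i\ge2$, call *nominal* the value of $y_i$ computed from $(x,c)$ by (16) with $\Delta=0$. Its modulus is at most $\frac12+\eta$. Suppose inductively that $y_2,\dots,y_{i-1}$ are within $O(\sigma)$ of their nominal values. Then the zero of $\Gamma_i$ is within $O(\sigma)$ of the nominal $y_i$. The slope bound on $\Gamma_i$ and the signs of $\kappa$ show that (18) is positive to the left of an $O(\sigma)$-neighborhood of this zero, and negative just to its right. Hence $y_i$ is also within $O(\sigma)$ of its nominal value.

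The output is therefore within $2\eta$ of $F(x,c)$, which is $(\tilde f(x),\chi(x))$ or $(x_*,0)$. Since $\chi(x)<\frac12$ implies $\tilde f(x)\in X$, any output whose last entry is at most $\frac13$ has its first $d$ entries within $2\eta$ of $X$.

Apply this observation to the preceding output. If $c<\frac14$, then $a\le\frac13$, so $x\in U_1$ and $F(x,c)=(f(\pi x),0)$. If $c>\frac12$, then $F(x,c)=(x_*,0)$. In both cases the output is within $2\eta$ of $X\times\{0\}$.

This holds for every cycle, so $|a|\le\frac1{16}$ always. Then (18) is positive for $c\le-\eta/8$ and negative at $c=\eta/8$. Thus $c$ lies on the linear branch of $w$, and $\kappa(c)=0$.

Let $\mathcal U$ be the set of $y\in[-1,1]^N$ whose output $(x,a)$ satisfies $x\in U_1$ and $|a|\le\frac1{16}$. We have shown that every run satisfies

$$y^m\in\mathcal U,\qquad y^{m+1}=Y\big(y^m,\Delta(y^{m+1},y^m,\dots)\big), \tag{19}$$

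where $\Delta$ collects the quantities $\Delta_i$ in (18), evaluated at the entries of cycle $m+1$.

Conversely, let a sequence satisfy (19). Each $\Gamma_i+\Delta_i$ vanishes at $y_i$ and has negative derivative on $[-3,y_i]$. Also $\kappa\ge0$ on this interval, and $\kappa(y_i)=\kappa'(y_i)=0$. Together with Step 2, this shows that the sequence is a run, with $\Psi_j>0$ on $[0,s_j)$ and $\Psi_j'(s_j)<0$.

*Step 4: the solutions of (19).* For $y\in\mathcal U$ with output $(x,a)$, write $\pi y=\pi x$. Let $G_0=(0,\dots,0,f,0):X\to\mathbb R^N$. On $\mathcal U$ we have

$$Y(y,0)=G_0(\pi y)+e(y).$$

The entries of $e$ are $\eta a$ and the values of $\ell_k$, $h_k\circ\ell_k$ and $\tilde F-F$ at $(x,\eta a)$. Thus $e$ is defined on $[-1,1]^N$, depends on $d+1$ variables, and satisfies $\|e\|_{C^{r+1}}\le\eta$.

Write (19) as

$$y^{m+1}=G_0(\pi y^m)+\mathcal E(y^{m+1},y^m,\dots),$$

where $\mathcal E=e(y^m)+Y(y^m,\Delta)-Y(y^m,0)$. The cycle $y^{m+1-k}$ enters only those terms of $\Delta$ with $l>N(k-1)$. For two sequences $y,\hat y$ in $\mathcal U$, it follows that

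$$|\mathcal E(y)-\mathcal E(\hat y)|\le(d+1)\eta|y^m-\hat y^m|+O(\sigma)\sum_{k\ge0}\beta^{Nk}|y^{m+1-k}-\hat y^{m+1-k}|. \tag{20}$$

Let $\mathcal G$ be the closed ball of radius $\varepsilon_1$ about $G_0$ in $C^{r+1}(X,\mathbb R^N)$. Choose $\varepsilon_1$ so small that each $G$ in the $C^r$ closure of $\mathcal G$ takes values in $\mathcal U$, and that $g=\pi G$ is a diffeomorphism within $\varepsilon$ of $f$ in $C^r$. There is $\Lambda\ge2$ such that, for all $G\in\mathcal G$ and $k\ge0$:

(a) $\|G\circ g^{-k}\|_{C^{r+1}}\le\Lambda^{k+1}$.

(b) If a sequence in $\mathcal U$ has *defect* $D=\sup_m|y^{m+1}-G(\pi y^m)|$, then $|y^{m+1-k}-G(g^{-k}\pi y^m)|\le\Lambda^{k+1}D$.

Item (a) holds because composition with $g^{-1}$ is a uniformly bounded operator on $C^{r+1}$. For (b), note that $\pi y^{m+1}$ is within a constant times $D$ of $g(\pi y^m)$, and iterate $g^{-1}$. This uses only Lipschitz bounds, so (b) also holds on the $C^r$ closure of $\mathcal G$.

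The constants $\varepsilon_1$ and $\Lambda$ do not depend on $\eta$ or $N$. We may therefore choose, in this order, $\eta$ small, $J$ so large that $\beta^N\Lambda^{r+1}<1$, the rule, and $\sigma$ small.

Define

$$(\mathcal TG)(x)=G_0(x)+\mathcal E\big(G(x),G(g^{-1}x),G(g^{-2}x),\dots\big).$$

By (a), the contribution of $e$ has $C^{r+1}$ norm at most $C\eta$, with $C$ independent of $N$. The $l$-th term of $\Delta$ has $C^{r+1}$ norm

$$O(\sigma)\,\beta^l\big(l\Lambda^{l/N+2}\big)^{r+1},$$

and these norms sum to $O(\sigma)$. Hence $\mathcal T$ maps $\mathcal G$ into itself for small $\eta$ and $\sigma$.

By (20) and (b), again for small $\eta$ and $\sigma$, every sequence in $\mathcal U$ with defect $D$ satisfies

$$\big|G_0(\pi y^m)+\mathcal E(y^{m+1},y^m,\dots)-(\mathcal TG)(\pi y^m)\big|\le D/2. \tag{21}$$

Apply (21) to $y^{m+1}=\hat G(\hat g^mx)$, where $\hat G\in\mathcal G$ and $\hat g=\pi\hat G$. This gives

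$$\|\mathcal T\hat G-\mathcal TG\|_{C^0}\le\tfrac12\|\hat G-G\|_{C^0}.$$

The iterates $\mathcal T^kG_0$ thus converge uniformly. They are bounded in $C^{r+1}$, so they converge in $C^r$. Their limit $G$ is a fixed point of $\mathcal T$.

For each $x\in X$, the sequence $y^{m+1}=G(g^mx)$ solves (19). Conversely, for any solution of (19), inequality (21) with this $G$ gives $D\le D/2$. Its defect is therefore zero, and it has the same form.

Set $\mathbf s_i=2^i+G_i/(10N)$. This is an embedding because $\pi G=g$ is a diffeomorphism. The bound on $\mathbf s\circ g^{-k}$ follows from (a) by passing to the limit. ∎

### F. Families

Let $f_\lambda$ depend smoothly on $\lambda\in[0,1]$. In Step 1 of Appendix E, the Fourier series converges in $C^{r+1}$ jointly in $(\lambda,x,c)$. Only the vectors $V_k$ then depend on $\lambda$. The rule depends smoothly on $\lambda$, with common cells, supports and constants.

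In Step 2 of Appendix D, one function $w_0$ serves for all $\lambda$, and each $\lambda$-derivative of $\hat E$ is bounded by a constant times $w_0$. The formulas there are affine in $\hat E$. Hence (12) also holds for $\lambda$-derivatives of order at most $r+1$, and one set of Riemann nodes serves for all $\lambda$. The corresponding derivatives of $p_1$ are $O(\delta)$. Thus $n$ is independent of $\lambda$, and $\|\gamma_l\|_{C^{r+1}}\le\sigma\beta^l$ jointly in $(\lambda,s)$.

Finally, carry out Step 4 of Appendix E for maps $G$ on $[0,1]\times X$, with $(\lambda,x)\mapsto(\lambda,g_\lambda(x))$ in place of $g$. The estimates are unchanged, and they give the joint $C^r$ bound in Theorem 2. ∎
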